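# The Exact Price of Watching for Change: Sharp Regret for Piecewise-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner in a changing environment must keep sampling arms that it believes to be bad. Garivier and Moulines showed that the regret spent on this monitoring, multiplied by the regret suffered when such an arm becomes optimal, grows at least linearly in the horizon. The constant in this trade-off has remained unknown, and existing algorithms miss the corresponding minimax rate by logarithmic factors. We close both gaps by treating the problem as a sequential detection game. First, we determine the exact constant for a given pair of pre- and post-change distributions. Second, we use the fact that the equilibrium test of such a game measures evidence in units of reward to build a policy that knows neither distribution. With $K$ arms, $T$ rounds and a known bound $S$ on the number of stationary segments, its regret is $O(\sqrt{KST})$, with no logarithmic factor and no assumption on gaps or segment lengths. When there are many segments, and the gaps are small but well above $\sqrt{KS/T}$, we show that the minimax regret is $(1+o(1))\,\sigma\sqrt{2(K-1)ST}$, where $\sigma^2$ bounds the reward variance.

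## 1 Introduction

In a stationary bandit problem, an inferior arm can be all but abandoned after logarithmically many pulls. This is unsafe if rewards can change, because an improvement in an abandoned arm goes unseen. Garivier and Moulines [10] quantified the conflict: a policy with regret $R$ on a stationary instance has regret $\Omega(T/R)$ when a suboptimal arm improves at a random time. They also gave policies that match the resulting $\sqrt T$ lower bound up to logarithmic and gap-dependent factors.

Two questions remain. What is the constant in this trade-off? And is a logarithmic loss unavoidable? For $S$ segments the known lower bound is $\Omega(\sqrt{KST})$. The best general upper bound that we know of, even with $S$ given, is $O(\sqrt{KST\log(KT/S)})$ [1, 2].

Our starting point is the sequential detection game of Harris et al. [12], which was introduced to study language model fine-tuning. There, an agent who collects reward until it is detected should maximize reward per unit of KL divergence. The monitor's equilibrium test simply accumulates the agent's reward, so to leading order every profitable deviation earns the same amount. We cast nature as the agent and the bandit learner as the monitor. A monitor that keeps its evidence in units of reward does not need to know how large a change to look for, and this lets us remove the logarithm. We make three contributions.

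**The exact trade-off (Section 3).** We identify the optimal constant for a given pair of pre- and post-change laws, in terms of the first descent of their likelihood ratio (Theorem 3.2).

**One policy for all instances (Section 4).** We give a policy in which each arm pays for its own exploration from an account (Algorithm 1). To leading order in the weak-signal regime, its regret is $D$ per segment plus $(K-1)\sigma^2/(2D)$ per round, where $D$ is a parameter (Theorem 4.1).

**Minimax regret (Section 5).** We deduce that the minimax regret is $\Theta(\sqrt{KST})$. In the weak-signal regime we prove a lower bound that matches the leading constant (Theorem 5.1).

## 2 Preliminaries

We first fix the bandit model and recall the testing ideas that we use.

**Piecewise-stationary bandits.** There are $K\ge2$ arms. In round $t$, arm $i$ has a reward law on $[0,1]$ with mean $\mu_{t,i}$. The laws are fixed in advance and rewards are independent. The learner pulls an arm $I_t$ and sees only its reward. Its regret is
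$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_{t,i}-\mu_{t,I_t}\Big).$$
A *segment* is a maximal interval of rounds on which no law changes.

For $0<\sigma\le\frac12$ and $0\le\Delta\le B\le1$, the class $\mathcal P(\sigma,\Delta,B)$ consists of the instances with two properties:

- every reward variance is at most $\sigma^2$;
- every segment has an optimal arm $*$ with $\Delta\le\mu_*-\mu_i\le B$ for all $i\ne *$.

Thus $\mathcal P(\frac12,0,1)$ contains every instance. We never restrict the lengths of the segments or the sizes of the changes.

**Sequential testing.** Let $F,G$ be mutually absolutely continuous with $0<\mathrm{KL}(F,G)<\infty$. Put $\Lambda=dG/dF$ and, for i.i.d. observations $X_1,X_2,\dots$,
$$L_j=\prod_{r\le j}\Lambda(X_r),\qquad \tau=\inf\{j\ge1:L_j<1\},\qquad U=L_\tau .$$
Under $F$, the walk $\log L_j$ has integrable increments and negative drift, so $\mathbb E_F\tau<\infty$. Define
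$$\Gamma(F,G)=\frac{\mathbb E_F[\tau]\;\mathbb E_F[1-U^2]}{2\,\big(\mathbb E_F[1-U]\big)^2}.\tag{1}$$

**Reward per unit of divergence.** Let $r$ be a reward function with negative mean under a reference law $F$. In the game of [12], the agent chooses $G$ to maximize $\mathbb E_G[r]/\mathrm{KL}(G,F)$. Fractional programming [8] shows that the maximizer has $dG/dF=e^{r/\beta^\star}$, where $\beta^\star$ is the optimal ratio. The monitor's log-likelihood ratio is then the cumulative reward divided by $\beta^\star$. We use this as a design principle; our proofs do not rely on the results of [12].

## 3 The Monitoring Game

We begin with a single suboptimal arm whose possible improvement is known.

> **Monitoring game.** In a stationary instance with best mean $\mu_*$, arm $i$ has law $F$ with mean $\mu_*-\Delta_i$. Let $G$ have mean $\mu_*+\delta$, where $\Delta_i,\delta>0$.
>
> 1. The learner chooses a policy for $T$ rounds.
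> 2. Under $\mathbb P_0$, nothing changes. Let $N$ be the expected number of pulls of arm $i$.
> 3. Under $\mathbb P_s$, arm $i$ has law $G$ from round $s$ on. Let $W=\frac1T\sum_{s=1}^T\mathbb E_s\,\#\{t\in[s,T]:I_t\ne i\}$.

The stationary regret is at least $\Delta_iN$, and the average regret after the change is at least $\delta W$. Both are equalities for a policy that uses only arm $i$ and the originally optimal arm. This is the construction of [10], except that our change is permanent and so uses one breakpoint instead of two.

**Assumption 3.1 (No single sample is conclusive).** $F$ and $G$ are mutually absolutely continuous, and $\mathrm{KL}(F,G)<\infty$.

**Characterization of the trade-off.** The optimal policy alternates between testing and waiting. It pulls arm $i$ until the likelihood ratio of the current test falls to some value $U<1$. It then plays the originally optimal arm for a time proportional to $1-U$.

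**Theorem 3.2.** Suppose that Assumption 3.1 holds, $N_T\to\infty$ and $N_T=o(T)$. Then
$$\inf\{W:\text{ policies with }N\le N_T\}=(1+o(1))\,\Gamma(F,G)\,\frac{T}{N_T}.$$
Hence the optimal product of the two regrets is $(1+o(1))\,\Delta_i\,\delta\,\Gamma(F,G)\,T$. Moreover, $\Gamma(F,G)\ge1/\mathrm{KL}(F,G)$.

The proof is in Appendix A and does not use boundedness of the rewards.

As an example, take $\mu_*=\frac12$, $F=\mathrm{Ber}(\frac12-\delta)$ and $G=\mathrm{Ber}(\frac12+\delta)$. Then $U=\frac{1-2\delta}{1+2\delta}$ and $\mathbb E_F\tau=\frac1{2\delta}$, so $\Gamma=\frac1{8\delta^2}$. The optimal product is asymptotic to $T/8$ for every $\delta\in(0,\frac12)$.

**Discussion.** By the last claim of the theorem, nature can secure a constant of $\Delta_i\,\delta/\mathrm{KL}(F,G)$. This is $\Delta_i$ times a reward per unit of divergence. For Gaussian laws of variance $\sigma^2$, the best choice is $\delta=\Delta_i$, which is the tilt of [12] for $r=X-\mu_*$. The resulting constant is $\sigma^2/2$ whatever the gap, and the test statistic is a multiple of $\sum(X-\mu_*)$.

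This suggests the following heuristic. Give the arm an income of $c$ per round, credit it with $X-\mu_*$ at each pull, and pull it whenever its balance is positive. A bad arm then costs $c$ per round. An arm with advantage $\delta$ needs about $\sigma^2/(2\delta)$ of income before it becomes solvent for good. The regret while it waits is therefore $\sigma^2/(2c)$, independently of $\delta$. The next section turns this heuristic into a theorem.

## 4 Reduction to Bandits with an Exploration Floor

The heuristic compares each arm with $\mu_*$, which is unknown and changes over time. We compare it instead with the play of a bandit algorithm run on a *committee* $\mathcal C$ of arms.

Mirror descent with the Tsallis regularizer tracks a switching comparator without logarithmic loss if every arm keeps probability $\Omega(1/K)$. Ordinarily such a floor causes linear regret. Here the floor is played only on committee members, and a member that keeps losing is removed when its account is empty.

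Let $n\ge4$ be an integer that controls accuracy, and let $D\ge2n^4K$. Set
$$\theta=\frac{nK}{D},\quad M=\frac1{n\theta},\quad \omega=\frac{\sigma^2}2+2nB+\frac2n,\quad \rho=\frac{\theta\omega}{n},\quad \alpha=\frac1{n^2K},\quad \eta=\frac{n^3\sqrt K}{D}.$$
Let $\mathcal W$ be the set of probability vectors with all entries at least $\alpha$. Let $\mathrm{Br}(u,w)=\sum_i(\sqrt{u_i}-\sqrt{w_i})^2/\sqrt{w_i}$ be the Bregman divergence of $-2\sum_i\sqrt{w_i}$.

> **Algorithm 1: Exploration by accounts**
>
> Start with $\mathcal C=\{1\}$, accounts $A=(M,0,\dots,0)$ and uniform weights $w$. Repeat the following *visit*, which takes $n$ rounds.
>
> 1. Let $q$ be $w$ restricted to $\mathcal C$ and normalized. Draw $J$ uniformly from all $K$ arms.
> 2. **Grant.** If $J\notin\mathcal C$, then with probability $\rho$ add an exponential variable of mean $n$ to $A_J$.
> 3. **Baseline.** Pull $n-2$ arms $i_1,\dots,i_{n-2}$ drawn independently from $q$, with rewards $Y_1,\dots,Y_{n-2}$.
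> 4. **Trial.** If $A_J>0$, pull $J$ and observe $X$. Set $Z=\frac1{n-2}\sum_r(X-Y_r)\mathbf 1\{i_r\ne J\}$ and replace $A_J$ by $A_J+Z$ clipped to $[0,M]$. Otherwise there is no trial: pull an arm from $q$ and discard its reward.
> 5. **Update.** Pull $I\sim q$ and observe $X'$. Set $z_i=X'(\mathbf 1\{I=i\}/q_i-1)$ for $i\in\mathcal C$, and $z_i=0$ otherwise. Replace $w$ by $\arg\max_{u\in\mathcal W}\{\eta\langle u,z\rangle-\mathrm{Br}(u,w)\}$.
> 6. If $A_J=M$, admit $J$ to $\mathcal C$. If $A_J=0$, remove $J$ from $\mathcal C$.

Members always have positive accounts. A sole member has $Z=0$, so the committee is never empty.

**Theorem 4.1.** There is an absolute constant $C$ such that, for all $T$ and $S$, and every instance in $\mathcal P(\sigma,\Delta,B)$ with at most $S$ segments, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le\Big(1+\frac Cn\Big)\Big(SD+\omega\,\frac{(K-1)T}{D}\Big)+Cn^7\,\frac{KT}{D}\,\min\Big\{1,\frac{K}{D\Delta}\Big\}.$$

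The algorithm does not use $\Delta$, and the minimum equals $1$ when $\Delta=0$.

The main difficulty is that the optimal arm's advantage over the committee changes while that arm waits for admission. A separate bound for each scale of the advantage would bring back a logarithm. Lemma B.2 gives a single bound for every predetermined sequence of advantages. The algorithm is arranged so that the lemma applies: until an arm is admitted, its grants and trials have no effect on the committee.

## 5 Minimax Regret

Let $R^\star(\sigma,\Delta,B)$ be the minimax regret over instances in $\mathcal P(\sigma,\Delta,B)$ with $K$ arms, $T$ rounds and at most $S$ segments. Let $c^\star(D)$ be the infimum of those $c$ for which one policy has $\mathrm{Reg}_T\le cT+DS$ on this class for all $T$ and $S$. Thus $c^\star(D)$ is the smallest monitoring cost per round that is compatible with regret $D$ per segment.

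**Theorem 5.1.**

(a) There are absolute constants $C_1,C_2>0$ such that, whenever $T\ge KS$,
$$C_1\sqrt{KST}\le R^\star(\tfrac12,0,1)\le C_2\sqrt{KST}.$$

(b) Fix $\sigma$. Along any sequence of parameters with $S\to\infty$ and $\sqrt{KS/T}\ll\Delta\ll B\ll1$,
$$R^\star(\sigma,\Delta,B)=(1+o(1))\,\sigma\sqrt{2(K-1)ST}.$$

(c) Fix $\sigma$. Along any sequence of parameters with $K/D\ll\Delta\ll B\ll1$,
$$c^\star(D)\cdot D=(1+o(1))\,\frac{(K-1)\sigma^2}{2}.$$

Here $x\ll y$ means $x/y\to0$, and $K$ may be fixed or growing. The lower bound in (a) is standard. The other bounds are, to our knowledge, new. Part (c) is the sharp form of the trade-off of [10] for a learner who knows neither the current rewards nor how they might change.

## 6 Related Work

**Lower bounds for changing bandits.** The trade-off is due to Garivier and Moulines [10]. Lattimore and Szepesvári [15, Theorem 31.2] give a Gaussian version, and Zhang [21] studies variance-aware bounds and related adaptation costs. Mendelson and Tadmor [16] prove worst-case lower bounds for particular algorithms, including sliding-window methods.

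**Algorithms for changing bandits.** Exp3.S [2] and its refinement [1] lose the square root of a logarithm, but they also handle adversarial rewards. Policies built on change detectors [5, 11] lose logarithmic factors and assume that changes are well separated. Other algorithms reach $\tilde O(\sqrt{KST})$ without knowing $S$ [3, 20], which ours does not attempt.

**Detection with costly observations.** Banerjee and Veeravalli [4] let a detector sleep for a time set by its undershoot. Their rule is the closest precedent for the policies of Section 3. They study delay as the false alarm rate vanishes, whereas a false alarm in our game costs only the pulls that it uses. Dalang and Shiryaev [6] solve a Brownian problem with an observation cost, and Lai et al. [14] use repeated one-sided tests for quickest search. Our lower bound combines the Shiryaev–Roberts representation of average delay [19] with the optimal stopping function of Darling, Liggett and Taylor [7].

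**Pools, allowances and mirror descent.** Peng and Zhang [18] sample experts into a pool and evict them in order to save memory. Oesterheld et al. [17] let hypotheses pay for their own tests from an allowance. Step 5 of Algorithm 1 combines Tsallis mirror descent and its self-bounding analysis [1, 22], sleeping experts [9], and projection onto a truncated simplex [13].

## 7 Conclusions

We determined the exact trade-off between monitoring an inferior arm and reacting to its improvement. Measuring evidence in units of reward then gave a single policy with the minimax rate $\sqrt{KST}$, and with the optimal constant in the weak-signal regime. The tuning requires a bound on $S$, and our absolute constants are large. The exact minimax constant for unrestricted gaps remains open, as does removing the logarithm when $S$ is unknown.

## References

[1] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.

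[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

[4] T. Banerjee and V. Veeravalli. Data-efficient quickest change detection in minimax settings. *IEEE Trans. Inf. Theory*, 2013.

[5] L. Besson, E. Kaufmann, O.-A. Maillard and J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*, 2022.

[6] R. Dalang and A. Shiryaev. A quickest detection problem with an observation cost. *Ann. Appl. Probab.*, 2015.

[7] D. Darling, T. Liggett and H. Taylor. Optimal stopping for partial sums. *Ann. Math. Statist.*, 1972.

[8] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 1967.

[9] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

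[10] A. Garivier and E. Moulines. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415, 2008.

[11] A. Gerogiannis, Y.-H. Huang, S. Bose and V. Veeravalli. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782, 2026.

[12] K. Harris, B. Lee, I. Waudby-Smith, P. Amortila, N. Haghtalab and M. Jordan. Post-training at the edge of detectability: A game-theoretic approach to fine-tuning. arXiv:2607.26358, 2026.

[13] M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

[14] L. Lai, H. V. Poor, Y. Xin and G. Georgiadis. Quickest search over multiple sequences. *IEEE Trans. Inf. Theory*, 2011.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] G. Mendelson and E. Tadmor. Fooling algorithms in non-stationary bandits using belief inertia. arXiv:2511.05620, 2025.

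[17] C. Oesterheld, A. Demski and V. Conitzer. A theory of bounded inductive rationality. *TARK*, 2023.

[18] B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.

[19] M. Pollak and A. Tartakovsky. Optimality properties of the Shiryaev–Roberts procedure. *Statistica Sinica*, 2009.

[20] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

[21] X. Zhang. Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs. arXiv:2610.26116, 2026.

[22] J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Appendix for Section 3: The Monitoring Game

Write $\Gamma=\Gamma(F,G)$, $m_1=\mathbb E_F[1-U]$ and $m_2=\mathbb E_F[1-U^2]$. A change of measure at time $\tau$ gives, for nonnegative $f$,
$$\mathbb E_G[f(U);\,\tau<\infty]=\mathbb E_F[Uf(U)].\tag{2}$$
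In particular, $\mathbb P_G(\tau=\infty)=m_1$.

**Lemma A.1.** There is a concave nondecreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ such that, for all $x>0$,
$$1-x\le\Phi'(x)\le\min\{1,1/x\}\qquad\text{and}\qquad \Phi(x)-\mathbb E_F\Phi(x\Lambda)\le\frac1{4\Gamma}.$$

*Proof.* Let $\underline L=\inf_{j\ge0}L_j\le1$ and $b=\mathbb E_G\underline L$. Restarting the walk at $\tau$ and using (2) gives $b=m_1+b\,\mathbb E_FU^2$. Hence $b=m_1/m_2$. Define
$$\varphi(x)=\mathbb E_G(1-x\underline L/b)_+,\qquad \Phi(x)=\int_0^x\varphi(y)\,dy .$$
The function $\varphi$ is continuous and nonincreasing, with values in $[0,1]$. By Jensen's inequality $\varphi(x)\ge1-x$, and equality holds for $x\le b$. Under $G$, the process $1/L_j$ is a martingale of mean one. Ville's inequality therefore gives $\varphi(x)\le\mathbb P_G(\underline L<b/x)\le1/x$.

Let $e(x)=\Phi(x)-\mathbb E_F\Phi(x\Lambda)$ and $L'=\inf_{j\ge1}L_j$. We have $\mathbb E_F\Phi(x\Lambda)=\int_0^x\mathbb E_G\varphi(y\Lambda)\,dy$. Also $\underline L=\min\{1,L'\}$, and $L'$ is $\Lambda(X_1)$ times an independent copy of $\underline L$. Thus
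$$e(x)=\int_0^x\mathbb E_G\Big[\big(1-y\min\{1,L'\}/b\big)_+-\big(1-yL'/b\big)_+\Big]dy .$$
The integrand is nonnegative and vanishes for $y\ge b$. So $e(x)\le e(b)$ for all $x$, with equality for $x\ge b$.

It remains to compute $e(b)$. We have $bL_j\ge b$ for $j<\tau$, and $|\Phi(x\Lambda)-\Phi(x)|\le|\log\Lambda|$. Since $\mathbb E_F\tau<\infty$, optional stopping applies and gives
$$e(b)\,\mathbb E_F\tau=\Phi(b)-\mathbb E_F\Phi(bU)=bm_1-\frac{b^2m_2}{2}=\frac{m_1^2}{2m_2}.$$
By (1), $e(b)=1/(4\Gamma)$. ∎

**Lemma A.2.** For every policy and every $g\in[1,T]$,
$$W\ge\Big(g-\frac12\Big)\Big(1-\frac NT\Big)-\frac{g^2N}{4\Gamma T}-\frac{g^2}{T}\Big(1+\log\frac{T+1}{g}\Big).$$

*Proof.* Let $X_u$ be the reward observed in round $u$, and set
$$Q_t=\sum_{s\le t}\ \prod_{s\le u<t,\ I_u=i}\Lambda(X_u).$$
By change of measure, $TW=\mathbb E_0\sum_{t\le T}Q_t\mathbf 1\{I_t\ne i\}$. Also $\mathbb E_0Q_{T+1}=T+1$.

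Consider the potential $g^2\Phi(Q_t/g)$ and apply Lemma A.1.

- If $I_t\ne i$, then $Q_{t+1}=Q_t+1$, and the potential rises by at least $g-Q_t-\frac12$.
- If $I_t=i$, then $Q_{t+1}\ge Q_t\Lambda(X_t)$, and the potential falls by at most $g^2/(4\Gamma)$ in conditional expectation.

Summing over $t$ and using concavity,
$$\Big(g-\frac12\Big)(T-N)-TW-\frac{g^2N}{4\Gamma}\le g^2\,\Phi\Big(\frac{T+1}g\Big)\le g^2\Big(1+\log\frac{T+1}g\Big).\qquad∎$$

**Proof of Theorem 3.2.**

*Lower bound.* Apply Lemma A.2 with $g=2\Gamma T/N_T$. Since $1\ll g\ll T$, we get $W\ge(\frac12-o(1))g$.

*Upper bound.* Let $1\ll a\ll T$ and repeat the following cycle. Pull arm $i$ until the likelihood ratio of this cycle's samples first falls below one, to a value $U$. Then play the originally optimal arm for $v=\lceil a(1-U)\rceil$ rounds.

Under $\mathbb P_0$ the cycles are i.i.d. Let $\nu$ be the expected number of cycles begun by round $T$. Their waiting times sum to at most $T+a+1$, so Wald's identity gives
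$$\nu\le\frac{T+a+1}{am_1},\qquad N\le\nu\,\mathbb E_F\tau .$$

If arm $i$ has law $G$ at the start of a cycle, then by (2) the expected total of all later waits is
$$v_G=\frac{\mathbb E_F[Uv]}{m_1}\le\frac{a\,\mathbb E_F[U(1-U)]+1}{m_1}.$$
A change during a wait adds the remainder of that wait to $v_G$. A change during a test adds at most $a+1$. The history before round $s$ has the same law under $\mathbb P_s$ and $\mathbb P_0$, so summing over $s$ gives
$$W\le v_G+\frac\nu T\,\mathbb E_F\Big[\frac{v(v+1)}2+(a+1)\tau\Big]\le(1+o(1))\frac{am_2}{2m_1}.$$
Here we used $U(1-U)+\frac12(1-U)^2=\frac12(1-U^2)$. Choose $a=(1+o(1))\,T\,\mathbb E_F\tau/(m_1N_T)$ so that $N\le N_T$. Then $W\le(1+o(1))\Gamma T/N_T$.

*Comparison with the divergence.* For $0<u<1$ we have $(1-u)^2\le\frac12(1-u^2)\log(1/u)$. The Cauchy–Schwarz inequality and Wald's identity give
$$m_1^2\le\tfrac12m_2\,\mathbb E_F\log(1/U)=\tfrac12m_2\,\mathrm{KL}(F,G)\,\mathbb E_F\tau .$$
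This is the claim $\Gamma\ge1/\mathrm{KL}(F,G)$. ∎

## B Appendix for Section 4: Reduction to Bandits with an Exploration Floor

The choice of parameters implies
$$\theta\le\frac1{2n^3},\qquad \omega\le3n,\qquad \rho\le3\theta,\qquad \eta\le\frac{\sqrt\alpha}2 .$$

There are $T_0=\lfloor T/n\rfloor$ complete visits. Call a complete visit *clean* if it lies within one segment. At most $S-1$ complete visits are not clean.

Fix an optimal arm $*$ in each segment. For a clean visit, let $\mu$ be the vector of means, and put
$$d_i=\mu_i-\langle q,\mu\rangle,\qquad h=d_*=\max_id_i\in[0,B].$$
In a trial, $Z$ has conditional mean $d_J$. With sums taken over clean visits, and $\mathcal C$ the committee at the start of the visit, define
$$H_{\rm out}=\mathbb E\sum h\,\mathbf 1\{*\notin\mathcal C\},\qquad H_{\rm in}=\mathbb E\sum h\,\mathbf 1\{*\in\mathcal C\},\qquad H=H_{\rm out}+H_{\rm in},$$
$$V=\mathbb E\sum(1-q_*),\qquad E_{\rm tr}=-\mathbb E\sum d_J\mathbf 1\{\text{trial}\}.$$

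**Lemma B.1 (Grants pay for trials).** We have $\mathrm{Reg}_T\le nH+E_{\rm tr}+nS$ and
$$E_{\rm tr}\le M+S+\Big(1+\frac1n\Big)\omega\frac{(K-1)T}{D}.$$

*Proof.* In a clean visit, a pull from $q$ has expected regret $h$, and a trial has regret $h-d_J$. At most $nS$ rounds lie outside clean visits. This proves the first claim.

The accounts start with total $M$ and stay nonnegative. Clipping at zero adds at most $1$ each time. It happens at most once per grant, plus once for the initial account. Summing over all complete visits,
$$-\sum Z\,\mathbf 1\{\text{trial}\}\le M+1+\sum_{\text{grants}}(\text{amount}+1).$$
The committee is never empty, so the expected number of grants is at most $\rho T_0(K-1)/K$. Each contributes $n+1$ in expectation. Dropping the visits that are not clean changes the left side by at most $S-1$. Substituting $\rho=\omega K/D$ and $T_0\le T/n$ proves the second claim. ∎

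**Lemma B.2 (One bound for all sequences of advantages).** Let $Z_1,\dots,Z_r\in[-1,1]$ be independent, with means $h_k\in[0,B]$ and variances at most $\sigma^2+\frac1{2n}$. Let $\gamma_1,\dots,\gamma_r$ be independent of each other and of the $Z_k$. Each $\gamma_k$ is exponential of mean $n$ with probability $\rho$, and zero otherwise. Given $a_0\in[0,M)$, set
$$a_k=\big(a_{k-1}+\gamma_k+Z_k\mathbf 1\{a_{k-1}+\gamma_k>0\}\big)_+,\qquad \zeta=\inf\{k:a_k\ge M\}.$$
Then
$$\mathbb E\sum_{k\le\zeta\wedge r}h_k\le\frac{1+2/n}{\theta}+2\theta\,\mathbb E[\zeta\wedge r].$$

*Proof.* Call step $k$ *idle* if $a_{k-1}+\gamma_k=0$. The sum of the $Z_k$ over non-idle steps up to $\zeta\wedge r$ is at most $M+1$, because grants and clipping at zero only raise the account. Each $Z_k$ is independent of the event that step $k$ is included in this sum. Hence non-idle steps contribute at most $M+1$ to the expectation.

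For the idle steps, define
$$\psi(y)=e^{\theta y}+n\theta e^{-y/n},\qquad f(y)=\psi(y)+\rho e^{-y/n}.$$
The function $\psi$ is convex on $\mathbb R$ and is minimized at $0$. For $y\ge0$ we have $f(y)\ge1$, and therefore
$$f(y)\,\mathbb P(\gamma_k\le y)=f(y)(1-\rho e^{-y/n})\le\psi(y).\tag{3}$$

Put $\lambda_k=1-\theta h_k+\theta^2\ge1-\theta$. We claim that
$$\mathbb E\,\psi(x-Z_k)\le\lambda_kf(x).\tag{4}$$
First, $\mathbb Ee^{-\theta Z_k}\le\lambda_k$. Next, $e^y\le1+y+\frac12(1+\frac1n)y^2$ for $|y|\le1/n$. So $\kappa=\mathbb Ee^{Z_k/n}-1$ satisfies
$$n^2\kappa\le nB+\frac12\Big(1+\frac1n\Big)\Big(\sigma^2+B^2+\frac1{2n}\Big)\le\frac{\sigma^2}2+2nB+\frac1{2n}.$$
Thus $n^2\kappa+n^2\theta\le\omega-\frac1n\le(1-\theta)\omega$. This rearranges to $n\theta(1+\kappa)\le(1-\theta)(n\theta+\rho)$, and (4) follows.

Now let
$$P_k(x)=\mathbb P(a_k\le x,\ \zeta>k),\qquad c_k=\sup_{x\ge0}\frac{P_k(x)}{f(x)}\le\mathbb P(\zeta>k).$$
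If $a_k\le x$, then both $a_{k-1}$ and $\gamma_k$ are at most $Y=(x-Z_k)_+$. By independence, (3) and (4),
$$P_k(x)\le\mathbb E\big[P_{k-1}(Y)(1-\rho e^{-Y/n})\big]\le c_{k-1}\mathbb E\psi(Y)\le c_{k-1}\mathbb E\psi(x-Z_k)\le c_{k-1}\lambda_kf(x).$$
Hence $c_k\le(1-\theta h_k+\theta^2)c_{k-1}$. Summing over $k\le r$ gives
$$\theta\sum_{k\le r}h_kc_{k-1}\le1+\theta^2\,\mathbb E[\zeta\wedge r].$$

The probability that $k\le\zeta$ and step $k$ is idle is at most $P_{k-1}(0)\le f(0)c_{k-1}$. Idle steps therefore contribute at most $f(0)\big(1/\theta+\theta\,\mathbb E[\zeta\wedge r]\big)$. Finally, $f(0)\le1+(n+3)\theta\le2$ and $\theta(M+1)+f(0)\le1+2/n$. ∎

**Lemma B.3 (The optimal arm is outside the committee).**
$$nH_{\rm out}\le\Big(1+\frac2n\Big)SD+\frac{2n^4KV}{D}.$$

*Proof.* A *search* is a maximal run of clean visits of one segment that start with $*\notin\mathcal C$. Let $\Sigma$ be the expected number of searches.

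*Number of searches.* Within a segment, put $\Psi=(M-A_*)^2/M^2$ if $*\in\mathcal C$, and $\Psi=1$ otherwise. The two definitions agree at the moment when $*$ is removed.

In a trial of $*$ as a member, $\mathbb EZ\ge0$ and $\mathbb EZ^2\le\mathbb E|Z|\le1-q_*$. Clipping does not increase the distance to $M$. Since $\mathbb P(J=*)=1/K$, a visit that starts with $*\in\mathcal C$ raises $\Psi$ by at most $(1-q_*)/(KM^2)$ in conditional expectation.

A search either ends in admission, which lowers $\Psi$ by $1$, or lasts to the end of the segment and leaves $\Psi=1$. Since $0\le\Psi\le1$, summing over segments gives
$$\Sigma\le S+\frac{V}{KM^2}=S+\frac{n^4KV}{D^2}.\tag{5}$$

*Cost of a search.* Represent the randomness of each visit by three independent objects: the index $J$, the seeds and reward vectors for Steps 2–4, and the seeds and reward vector for Step 5. Condition on the history at the start of a search. Consider the shadow run, over the remaining clean visits of the segment, in which $*$ is never admitted. It agrees with the real run throughout the search.

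The distributions $q$ of the shadow run do not depend on the randomness of Steps 2–4 in visits with $J=*$. Condition on all the other randomness. The visits with $J=*$ and their values of $h$ are then fixed.

In each of these visits define $Z$ whether or not a trial takes place. It is a reward of $*$ minus an average of $n-2$ rewards drawn from $q$. These variables and the grants are independent. Each $Z$ has mean $h$ and variance at most $\sigma^2+\frac1{4(n-2)}\le\sigma^2+\frac1{2n}$. Thus Lemma B.2 bounds the expected sum of $h$ over the visits of the search that have $J=*$.

We now remove the conditioning and sum over searches. The index $J$ is uniform and independent of the past, and $q_*=0$ during a search. Therefore
$$\frac{H_{\rm out}}K\le\frac{1+2/n}{\theta}\,\Sigma+\frac{2\theta V}{K}.$$
Multiply by $nK$, and use (5) and $\theta=nK/D$. The resulting coefficient of $KV/D$ is $(1+2/n)n^4+2n^2\le2n^4$. ∎

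**Lemma B.4 (The optimal arm is inside the committee).**
$$nH_{\rm in}\le\frac{2SD}n+\frac{E_{\rm tr}+2H}{n}+\frac{4n^4K\sqrt{T_0V}}{D}.$$

*Proof.* Let $w'$ be the result of Step 5. By construction, $\langle w,z\rangle=0$. The optimality condition for $w'$ gives, for every $u\in\mathcal W$,
$$\eta\langle u,z\rangle\le\mathrm{Br}(u,w)-\mathrm{Br}(u,w')+\big[\eta\langle w'-w,z\rangle-\mathrm{Br}(w',w)\big].\tag{6}$$

Write $s=\sqrt{w_i}$ and $\sqrt{w_i'}=s(1+y)$. Since $z_i\le1/w_i$, we have $\eta z_is\le\eta/\sqrt\alpha\le\frac12$. Coordinate $i$ of the bracket is therefore
$$\eta z_is^2(2y+y^2)-sy^2\le2\eta z_is^2y-\tfrac12sy^2\le2\eta^2z_i^2s^3 .$$
For $i\in\mathcal C$ we have $w_i\le q_i$ and $\mathbb Ez_i^2\le(1-q_i)/q_i$. So the bracket has conditional mean at most
$$2\eta^2\sum_i\sqrt{q_i}\,(1-q_i)\le4\eta^2\sqrt{K(1-q_*)}.$$

In each segment take $u=(1-n^{-2})e_*+\alpha\mathbf 1\in\mathcal W$. Then $\mathrm{Br}(u,w)\le\alpha^{-1/2}+\sqrt K\le2\alpha^{-1/2}$ for all $w\in\mathcal W$. The conditional mean of $z_i$ is $d_i\mathbf 1\{i\in\mathcal C\}$. Sum (6) over the clean visits of each segment, and then over segments. By the Cauchy–Schwarz inequality,
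$$(1-n^{-2})H_{\rm in}+\alpha\,\mathbb E\sum\sum_{i\in\mathcal C}d_i\le\frac{2S}{\eta\sqrt\alpha}+4\eta\sqrt{KT_0V}.$$

Every visit to a member includes a trial, and $d_J\le h$. Hence, conditionally on the past,
$$\mathbb E[d_J\mathbf 1\{\text{trial}\}]\le\frac1K\sum_{i\in\mathcal C}d_i+h.$$
It follows that $\mathbb E\sum\sum_{i\in\mathcal C}d_i\ge-K(E_{\rm tr}+H)$. Substitute this and the values of $\alpha$ and $\eta$, use $H_{\rm in}\le H$, and multiply by $n$. ∎

**Proof of Theorem 4.1.** Add Lemmas B.3 and B.4, and use $V\le T_0$:
$$nH\le\Big(1+\frac4n\Big)SD+\frac{E_{\rm tr}+2H}{n}+\frac{6n^4K\sqrt{T_0V}}{D}.$$
The last term is at most $6n^3KT/D$. If $\Delta>0$, then $h\ge\Delta(1-q_*)$, so $V\le H/\Delta$. By the AM–GM inequality, the last term is then also at most $H+9n^7K^2T/(D^2\Delta)$. Combining the two bounds,
$$\Big(1-\frac1n-\frac2{n^2}\Big)nH\le\Big(1+\frac4n\Big)SD+\frac{E_{\rm tr}}n+9n^7\,\frac{KT}{D}\min\Big\{1,\frac K{D\Delta}\Big\}.$$
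The factor on the left is at least $5/8$, and its reciprocal is $1+O(1/n)$. Insert this into Lemma B.1, and note that $M$ and $nS$ are both at most $SD/n$. ∎

## C Appendix for Section 5: Minimax Regret

**Proof of Theorem 5.1(a).** Take $n=4$, $\sigma=\frac12$, $B=1$ and $D=\sqrt{KT/S}$. If $D\ge512K$, Theorem 4.1 gives regret $O(\sqrt{KST})$. Otherwise $T\le512\sqrt{KST}$, and the upper bound is trivial.

For the lower bound we use the construction of [2, Theorem 5.1]. For $\ell\ge K$, it gives a prior on stationary Bernoulli instances under which every policy has expected regret at least an absolute constant times $\sqrt{K\ell}$ in $\ell$ rounds. Concatenate $S$ independent draws with $\ell=\lfloor T/S\rfloor$, extending the last one to round $T$. ∎

**Proof of Theorem 5.1(b).** Put $D=\sigma\sqrt{(K-1)T/(2S)}$. The claim is that $R^\star=(2+o(1))SD$. The hypotheses give
$$\frac{D\Delta}{K}\to\infty,\qquad \frac D\Delta\ll\frac TS .$$

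*Upper bound.* Fix $n$. Eventually $D\ge2n^4K$. We have $(K-1)T/D=2SD/\sigma^2$ and $\omega\to\sigma^2/2+2/n$. Theorem 4.1 therefore yields
$$\limsup\frac{R^\star}{SD}\le\Big(1+\frac Cn\Big)\Big(2+\frac4{n\sigma^2}\Big).$$
Now let $n\to\infty$.

*Lower bound: the instances.* Fix an integer $L\ge3$, and let $p\le\frac12$ solve $p(1-p)=\sigma^2$. All arms are Bernoulli. In the base instance, arm 1 has mean $p-2^L\Delta$ and every other arm has gap $\Delta$. A *flip* of a suboptimal arm with gap $\Delta_i$ raises its mean from $\mu_*-\Delta_i$ to $\mu_*+\Delta_i$.

After $j\le L$ flips, all gaps lie in $[\Delta,2^j\Delta]$ and all means lie in $[p-2^{L+1}\Delta,\,p]$. Eventually these instances meet the constraints of the class. The identity $\mathrm{KL}(\mathrm{Ber}(x),\mathrm{Ber}(y))=\int_x^y\frac{u-x}{u(1-u)}\,du$ and Theorem 3.2 show that every such flip has
$$\frac1\Gamma\le\mathrm{KL}\le(2+o(1))\frac{\Delta_i^2}{\sigma^2}.\tag{7}$$
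Here and below, $o(1)$ is uniform over these instances and over policies.

Choose an integer $\ell$ with $D/\Delta\ll\ell\ll T/S$, and divide time into periods of length $\ell$. In each complete period, with probability $p_0=(1-2/L)S\ell/T=o(1)$, flip a uniformly chosen suboptimal arm at a uniformly chosen round. After every $L$-th flip, return to the base instance at the end of that period.

Allow at most $\lfloor(1-1/L)(S-1)\rfloor$ flips in total. Then there are at most $S$ segments. By Chebyshev's inequality, this cap is reached with probability $o(1)$. The environment is drawn independently of the learner, so its expected regret is a lower bound on $R^\star$.

*Lower bound: one period.* Condition on the entire past at the start of a period in which the cap has not been reached. Let $N_i$ and $W_i$ be the quantities of the monitoring game with horizon $\ell$ for a flip of arm $i$. Let $R_0=\sum_i\Delta_iN_i$ be the expected regret in the period if there is no flip.

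Apply Lemma A.2 with $g=2D/\Delta_i$, noting that $1\ll g\ll\ell$. By (7) and $D\Delta\to\infty$,
$$\Delta_iW_i\ge(2-o(1))D-(2+o(1))\frac{D^2}{\sigma^2\ell}\,\Delta_iN_i .$$
Average over the $K-1$ suboptimal arms. The expected regret $R_1$ in the period given a flip satisfies
$$R_1\ge(2-o(1))D-(1+o(1))\frac{T}{S\ell}R_0 .$$
Consequently,
$$(1-p_0)R_0+p_0R_1\ge(2-o(1))p_0D+\Big(\frac2L-o(1)\Big)R_0\ge(2-o(1))p_0D .$$
The expected number of such periods is $(1-o(1))T/\ell$. Hence $R^\star\ge(2-o(1))(1-2/L)SD$. Now let $L\to\infty$. ∎

**Proof of Theorem 5.1(c).** For the upper bound, fix $n$ and run Algorithm 1 with parameter $D/(1+C/n)$. By Theorem 4.1,
$$\limsup\frac{c^\star(D)\,D}{K-1}\le\Big(1+\frac Cn\Big)^2\Big(\frac{\sigma^2}2+\frac2n\Big).$$
Now let $n\to\infty$.

For the lower bound, choose any $S\to\infty$ and put $T=\lceil2SD^2/((K-1)\sigma^2)\rceil$. The hypotheses of (b) hold, so $c^\star(D)\,T+DS\ge(2-o(1))DS$. This rearranges to $c^\star(D)\,D\ge(1-o(1))(K-1)\sigma^2/2$. ∎
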